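# Limits to Improving Kac-Rice Prediction Bands under Student's t Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kac-Rice prediction band for a Student's t error process with $\nu>4$ degrees of freedom uses only the joint law of value and slope at one time point. We ask how narrow a band can be if it uses these laws at $k$ time points and must hold for every absolutely continuous process that shares them. For $k=1$ and levels $\alpha\le0.1$, the existing fair critical values cannot be lowered at all. In the worst case over processes with integrated roughness at most $L$, for large $L$, the optimal critical value has order $(L/\alpha)^{1/\nu}$ for $k=1$ and $\alpha^{-1/\nu}L^{1/(\nu+2)}$ for $k=2$. Under a short-range condition on the covariance, it has order $\alpha^{-1/\nu}\log L/\sqrt{\log\log L}$ for $k=3$, and the full-model order $\alpha^{-1/\nu}\sqrt{\log L}$ for $k\ge5$. The case $k=4$ is only bracketed. The examples also give lower bounds for prediction from sparsely observed curves.

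**Keywords:** functional data analysis, simultaneous inference, Kac-Rice formula, heavy tails, lower bounds

## 1 Introduction

Simultaneous bands are a standard way to report uncertainty about a whole curve. Bands based on expected level crossings are attractive because they need only local information about the error process (Rice, 1945; Telschow and Schwartzman, 2022; Liebl and Reimherr, 2023). Creutzinger, Liebl, Mensinger and Sharp (2026), henceforth CLMS, use them to construct fair prediction bands in concurrent regression with Student's t errors. Their critical value grows like $(L/\alpha)^{1/\nu}$, where $L$ is the integral of the roughness function. With Gaussian errors it would grow like $\sqrt{\log L}$.

In this paper, we determine how much of this polynomial growth can be removed, and what must be known about the errors to remove it. The Kac-Rice formula depends on the law of value and slope at one time point. Its natural refinements, such as the first $k$ terms of the Rice series (Azaïs and Wschebor, 2009, Ch. 5), depend on these laws at $k$ time points. We study all such bounds at once, for $\nu>4$ and absolutely continuous paths.

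We first show that, at the usual levels, the CLMS critical values are exactly optimal for the information they use. We then give matching worst-case upper and lower bounds for large $L$. A second time point improves the exponent from $1/\nu$ to $1/(\nu+2)$ and no further. For short-range covariances, a third time point removes the polynomial growth, and five give the same rate as the whole t model. We do not determine the rate for four.

The closest earlier results assess particular bounds. Taylor et al. (2005) prove that the expected Euler characteristic is very accurate in the tail of a smooth Gaussian field. Kuriki and Spodarev (2025) show that tail accuracy fails for spherically contoured fields with a regularly varying radius. Naiman (1986) caps the tube bound at one before integrating over the radius, an improvement that uses the joint law of the entire curve. Bastian (2026) calibrates fair bands with a bound on neighboring pairs of the type of Hunter (1976), and shows that the Gaussian critical value stays bounded exactly when the canonical length is finite. To our knowledge, the best bound obtainable from $k$-point laws of a t process has not been determined before.

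For finitely many events, optimal bounds from low-order information go back to Boole; see Hailperin (1965) and, for $k$-wise independence, Benjamini et al. (2012). We borrow the use of low-degree majorants from that literature, and a Bernstein polynomial amplifier from Diakonikolas et al. (2010). Our example for $k=1$ uses the disjoint exceedances of Lai and Robbins (1976). The example for $k=3$ exploits the slight negative correlation that finite exchangeable sequences allow (Diaconis, 1977).

Section 2 states the results, Section 3 applies them to sparse designs, and Section 4 concludes. All proofs are in Appendix A.

## 2 Bands from Laws at k Time Points

In the model $Y(t)=X^{\mathsf T}(t)\beta(t)+\varepsilon(t)$, the estimation error of $\beta$ vanishes in large samples. What remains is to enclose the standardized error of a new curve. We study this limiting problem with all parameters known, and from now on use the letter $X$ for an alternative error process. As in CLMS, the reference error is
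$$\varepsilon=SZ,\qquad S=\sqrt{\nu/\chi^2_\nu},\qquad \nu>4 .$$
Here $Z$ is a centered, continuously differentiable Gaussian process on $[0,1]$ with unit variance, independent of $S$. Its roughness function is $\tau(t)=\operatorname{Var}(Z'(t))^{1/2}$. We write $\|f\|=\sup_t|f(t)|$. The assumptions are listed in Section A.1.

**Definition 1** *Let $X$ have absolutely continuous paths and be almost surely differentiable at each fixed time. For $k\ge1$, $X$ agrees with $\varepsilon$ to order $k$ if, for all $t_1,\dots,t_k$,*
$$\big(X(t_i),X'(t_i)\big)_{i\le k}\overset{d}{=}\big(\varepsilon(t_i),\varepsilon'(t_i)\big)_{i\le k}.$$
*It agrees to order $0$ if $X(t)\overset d=\varepsilon(t)$ and $\mathbb E[X'(t)^2]=\mathbb E[\varepsilon'(t)^2]$ for all $t$.*

A coverage guarantee derived from the $k$-point laws alone applies to every such $X$. For $k\ge2$, agreement includes the entire covariance function.

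### 2.1 The Fair Kac-Rice Band

Partition $[0,1]$ into intervals $I_m=[t_{m-1},t_m]$, and put $\ell_m=\int_{I_m}\tau$. Let $F_{\mathbf t}(\cdot;\nu)$ be the t distribution function, and define
$$\Psi(u)=(1+u^2/\nu)^{-\nu/2},\qquad \mathrm{KR}(u,\ell)=2F_{\mathbf t}(-u;\nu)+\frac{\ell}{\pi}\Psi(u).$$
Algorithm 1 of CLMS returns the values $u_m^\star$ that solve $\mathrm{KR}(u_m^\star,\ell_m)=\alpha|I_m|$.

**Theorem 2** *Let Assumption 1 hold, let $\alpha\le0.1$, and fix any partition. Every $X$ that agrees with $\varepsilon$ to order $1$ satisfies*
$$\mathbb P\Big(\sup_{I_m}|X|>u_m^\star\Big)\le\alpha|I_m|\quad\text{for all }m.$$
*One such $X$ attains equality on all intervals simultaneously. The guarantee fails if any $u_m^\star$ is lowered.*

The inequality is the known Kac-Rice bound. The new part is that it is attained, for every roughness function and at a fixed level.

### 2.2 Optimal Rates

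Define $R_k(L,\alpha)$ as follows.

| Order $k$ | Information used | $R_k(L,\alpha)$ |
|---|---|---|
| $0$ | pointwise law and roughness | $(L/\alpha)^{2/(\nu+2)}$ |
| $1$ | value and slope at one time | $\alpha^{-1/\nu}L^{1/\nu}$ |
| $2$ | at two times | $\alpha^{-1/\nu}L^{1/(\nu+2)}$ |
| $3$ | at three times | $\alpha^{-1/\nu}\log L/\sqrt{\log\log L}$ |
| $\ge5$ | at five or more times | $\alpha^{-1/\nu}\sqrt{\log L}$ |

The upper bounds for $k\ge3$ need a short-range condition (Assumption 2). It says that, for some weighting of the domain, the first principal component of $Z$ carries at most a fraction $K/L$ of the variance.

**Theorem 3** *Fix $\nu>4$ and $K\ge4$. There are positive constants $c,C,L_0$, depending only on $\nu$ and $K$, such that the following holds for all $L\ge L_0$, $\alpha\in(0,0.4]$ and $k\ne4$.*

*(a) Let $Z$ satisfy Assumption 1 with $\int_0^1\tau\le L$. If $k\ge3$, let it also satisfy Assumption 2. Then every $X$ that agrees with $SZ$ to order $k$ satisfies*
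$$\mathbb P\big(\|X\|>C\,R_k(L,\alpha)\big)\le\alpha .$$

*(b) There is a process $Z_L$ with $C^\infty$ paths, depending only on $L$, that satisfies both assumptions and $\int_0^1\tau\le L$. Some $X$ that agrees with $SZ_L$ to order $k$ satisfies*
$$\mathbb P\big(\|X\|>c\,R_k(L,\alpha)\big)\ge\alpha .$$
*For $k\ge2$, this $X$ has $C^\infty$ paths. For $k\ge5$, it is $SZ_L$ itself.*

Agreement to a given order implies agreement to all lower orders. The rate for $k=4$ therefore lies between $R_5$ and $R_3$. The examples for $k\le1$, including that of Theorem 2, are continuous but have corners at zeros.

The constants do not depend on $\alpha$. The theorem thus also applies to a single interval of a fair band, with level $\alpha|I_m|$ and roughness $\ell_m\ge L_0$.

For $k=0$, the construction works for every $Z$ with large $\int\tau$ and allows exceedance probability one. Since $2/(\nu+2)>1/\nu$, the correct pointwise law and roughness do not suffice for the CLMS band. For a fixed level and partition, its coverage can then be zero once $\int\tau$ is large.

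The differences between the orders $k\ge1$ are caused by heavy tails. If $S\equiv1$ and $\alpha$ is fixed, the Kac-Rice value and the true quantile of $\|Z_L\|$ are both asymptotic to $\sqrt{2\log L}$.

### 2.3 Where the Rates Come From

A t process reaches a high level mainly when $S$ is large, and it then crosses that level many times. The Kac-Rice bound counts each of these crossings. Our examples move some of the large values into curves of ordinary scale, one per curve, without changing any $k$-point law.

The upper bounds discount the crossings of curves that look large elsewhere. With one extra time point we use a nonnegative weight, and the gain is polynomial. With two extra points the weight can be the square of an oscillating average, whose mean is exponentially small when $S$ is large.

## 3 Application: Sparsely Observed Curves

CLMS suggest extending their bands to sparse functional data. Two observations per curve at random times suffice to identify the covariance (Yao et al., 2005). The next result shows that neither two nor three suffice to justify a band of the width that the t model permits. The band may be asymmetric and time-adaptive.

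**Corollary 4** *Let $\nu>4$, $k\in\{2,3\}$, $\alpha\le0.1$, $L\ge L_0$ and $\varepsilon=SZ_L$. Any number of iid error curves are observed, each at no more than $k$ times chosen independently of the curves. Suppose that a band computed from these data covers an independent new curve with probability at least $1-\alpha$ whenever the error process has $C^\infty$ paths, $t_\nu$ marginals and the covariance of $\varepsilon$.*

*Then, if the error process is $\varepsilon$, the maximum width of the band exceeds $cR_k(L,\alpha)$ with probability at least $1/2$.*

For comparison, the band $\pm C\alpha^{-1/\nu}\sqrt{\log L}$ is valid for $\varepsilon$. The gap does not shrink as the number of curves grows. Closing it requires an assumption that such data cannot check.

## 4 Conclusion

For absolutely continuous errors and $\alpha\le0.1$, a better analysis of the one-point laws cannot lower the fair Kac-Rice critical values. Two-point laws give a polynomial gain but leave a polynomial loss in the worst case. For short-range covariances, three-point laws give logarithmic width and five-point laws give the full-model rate.

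Our upper bounds treat the parameters as known, and their constants are not tuned for practice. The rate for $k=4$ remains open, as do the rates for $k\ge3$ without the short-range condition.

## Appendix A. Proofs

Section A.1 lists the assumptions, Section A.2 contains the constructions and auxiliary bounds, and Section A.3 proves the main results. The constants $c,C>0$ depend only on $\nu$ and $K$ and may change between lines.

### A.1 Assumptions

1. **Error process.** $\varepsilon=SZ$ with $S=\sqrt{\nu/\chi_\nu^2}$ and $\nu>4$. The process $Z$ is centered Gaussian, independent of $S$, with unit variance and $C^1$ paths. Its roughness $\tau$ is positive outside a finite set.
2. **Short range** (only for $k\ge3$). For some probability measure $\omega$ on $[0,1]$, the covariance operator of $Z$ on $L^2(\omega)$ has norm at most $K/L$.

#### A.1.1 Discussion

Assumption 2 holds with Lebesgue measure if the correlation is $r(L(s-t))$ and $\int_{\mathbb R}|r|\le K$. This includes Matérn processes with range of order $1/L$. Unlike CLMS, we allow $\tau$ finitely many zeros, which $Z_L$ uses.

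We repeatedly use the following consequences of Assumption 1.

- The density of $S$ is proportional to $s^{-\nu-1}e^{-\nu/(2s^2)}$. In particular, if $\mathbb P(S>x)=p\le0.8$, then $x\ge cp^{-1/\nu}$.
- $S$ times a standard normal vector in $\mathbb R^j$, $j\le4$, has density at most $C|y|^{-\nu-j}$.
- Since $Z$ has constant variance, $Z(t)$ and $Z'(t)$ are independent. So $W(t)=(\varepsilon(t),\varepsilon'(t)/\tau(t))$ is such a vector in $\mathbb R^2$ when $\tau(t)>0$. Its norm $\rho$ satisfies $\mathbb P(\rho>u)=\mathbb Ee^{-u^2/(2S^2)}=\Psi(u)$.

### A.2 Lemmas

Fix $t_*$ with $\tau(t_*)>0$. For absolutely continuous $f$ and $v>0$, define
$$N_v(f)=\mathbf 1\{|f(t_*)|>v\}+\frac1v\int_0^1|f'(t)|\,\mathbf 1\{v<|f(t)|<2v\}\,dt .$$

**Lemma 5 (Crossing functional)** *We have $\mathbf 1\{\|f\|>2v\}\le N_v(f)$. If $\int\tau\le L$ and $L\ge1$, then $\mathbb E[N_v(\varepsilon)\mid S]\le2Le^{-v^2/(2S^2)}$.*

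**Proof** If $|f(t_*)|\le v$ and $\|f\|>2v$, then $|f|$ traverses $(v,2v)$, so the integral is at least $v$. Given $S$, we have $\mathbb E|\varepsilon'(t)|=S\tau(t)\sqrt{2/\pi}$ and
$$\mathbb P(v<|\varepsilon(t)|<2v)\le\sqrt{2/\pi}\,(v/S)\,e^{-v^2/(2S^2)}.$$
By conditional independence, the expectation is at most $(1+2L/\pi)e^{-v^2/(2S^2)}$. ■

**Lemma 6 (One time point)** *Fix levels $u_m>0$. If $X$ agrees with $\varepsilon$ to order $1$, then $\mathbb P(\sup_{I_m}|X|>u_m)\le\mathrm{KR}(u_m,\ell_m)$. If $(\ell_m/\pi+2)\Psi(u_m)\le1$ for all $m$, then some such $X$ attains equality for all $m$.*

**Proof** For $\delta>0$,
$$\mathbf 1\Big\{\sup_{I_m}|X|>u_m+\delta\Big\}\le\mathbf 1\{|X(t_{m-1})|>u_m\}+\frac1\delta\int_{I_m}(|X|')_+\mathbf 1\{u_m<|X|<u_m+\delta\}\,dt .$$
The right side has the same mean as for $\varepsilon$. The calculation in Lemma 5 bounds this mean by $\mathrm{KR}(u_m,\ell_m)$. Let $\delta\downarrow0$.

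For equality, let $\Theta$ be uniform on $[0,2\pi)$, and put $\phi(t)=\Theta+\int_0^t\tau$. Call $\{t:i\pi\le\phi(t)\le(i+1)\pi\}$ arch $i$. On arch $i$, set
$$X(t)=\rho_i\sin\phi(t),\qquad\rho_i=\Psi^{-1}(U_i),$$
where each $U_i$ is uniform on $(0,1)$ given $\Theta$. Whatever the dependence among the $U_i$, the pair $(X(t),X'(t))$ has the law of $\rho(\sin\Theta,\tau(t)\cos\Theta)$ with $\rho$ independent of $\Theta$. So $X$ agrees with $\varepsilon$ to order $1$.

Condition on $\Theta$. Almost surely, no two arches meet at a partition point. The path exceeds $u_m$ in absolute value on the part of arch $i$ in $I_m$ exactly when $U_i<p_{im}$. Here $p_{im}=\Psi(u_m/\max|\sin\phi|)$, with the maximum taken over that part. At most $\ell_m/\pi+2$ arches meet $I_m$, so $\sum_ip_{im}\le1$.

Draw the first $U_i$ uniformly. Then set $U_{i+1}=U_i-p_{im}\bmod 1$, where $I_m$ contains the common endpoint of arches $i$ and $i+1$. Each $U_i$ is uniform. Within $I_m$, the events $\{U_i<p_{im}\}$ place the first of these variables in consecutive disjoint arcs of the circle. Hence
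$$\mathbb P\Big(\sup_{I_m}|X|>u_m\Big)=\mathbb E\sum_ip_{im}.$$

The right side is also the expected number of arches on which $|\rho\sin\phi|$ exceeds $u_m$ within $I_m$. That number is the indicator of an exceedance at $t_{m-1}$ plus the number of upcrossings. If $\rho>u_m$, there is one upcrossing per phase interval of length $\pi$, and otherwise there is none. The mean is therefore $\mathrm{KR}(u_m,\ell_m)$. ■

We now define $Z_L$. Let $n$ be the largest even integer with $n\pi\le L$. Let $\theta$ be a $C^\infty$ function with $\theta(j/n)=j\pi$, with all derivatives vanishing at the points $j/n$, and with $\theta'>0$ elsewhere. For iid standard normal $\zeta_0,\dots,\zeta_n$, set
$$Z_L(t)=\zeta_0\cos\theta(t)+\zeta_j\sin\theta(t),\qquad t\in\big[\tfrac{j-1}n,\tfrac jn\big].\tag{1}$$
This process has $C^\infty$ paths, unit variance and $\tau=\theta'$, so $\int\tau=n\pi$. It equals $\pm\zeta_j$ where $\theta=(j-\frac12)\pi$. With $\omega$ uniform on these $n$ points, the covariance operator has norm $1/n$. This is at most $4/L$ for large $L$.

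Write $\gamma_s=\mathcal N(0,s^2)$. Call a finite nonnegative measure $Q$ on $\mathbb R^n$ a *$(k,v)$-spike measure* if $Q(\max_i|x_i|\ge v)\ge1$ and all its $k$-dimensional marginals equal one finite sum
$$\sum_jw_j\gamma_{s_j}^{\otimes k},\qquad w_j\ge0,\quad s_j\ge1,\quad\sum_jw_js_j^{\nu+1}\le2.\tag{2}$$

**Lemma 7 (Transfer)** *If a $(k,v)$-spike measure exists, then some $X$ with $C^\infty$ paths agrees with $SZ_L$ to order $k$ and satisfies $\mathbb P(\|X\|>vx)\ge\frac12\mathbb P(S>x)$ for all $x>0$.*

**Proof** Put $\xi_j=S\zeta_j$. Given $\xi_0=z$, the law $\pi_z$ of $S$ has density proportional to $s^{-\nu-2}e^{-(\nu+z^2)/(2s^2)}$. Let $\pi_z^a$ be its image under multiplication by $a\ge1$. The form of the density gives $\pi_z^a\le a^{\nu+1}\pi_z$. By (2),
$$\tilde\pi_z=\pi_z-\tfrac12\sum_jw_j\pi_z^{s_j}\ge0 .$$
Let $Q^s$ be the image of $Q$ under multiplication by $s$. Given $\xi_0=z$, draw $(\eta_1,\dots,\eta_n)$ from
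$$\tfrac12\int Q^s\,\pi_z(ds)+\int\gamma_s^{\otimes n}\,\tilde\pi_z(ds).$$
Every $k$-dimensional marginal of this measure is $\int\gamma_s^{\otimes k}\pi_z(ds)$, so it is a probability measure. Moreover, $\xi_0$ and any $k$ of the $\eta_j$ have the same joint law as $\xi_0$ and the corresponding $\xi_j$.

Define $X$ by (1) with coefficients $\xi_0,\eta_1,\dots,\eta_n$. It has the law of $SZ_L$ on any union of $k$ of the $n$ intervals, so it agrees to order $k$. Finally, $\|X\|\ge\max_j|\eta_j|$, and this maximum exceeds $vx$ with conditional probability at least $\frac12\pi_z((x,\infty))$. Average over $z$. ■

In the next three lemmas, products and powers of signed measures on $\mathbb R$ denote symmetrized tensor products. For a probability measure $P$, let $\Sigma(P)$ be the law on $\mathbb R^n$ obtained by choosing one coordinate uniformly, drawing it from $P$, and drawing the others independently from $\gamma_1$. Its $k$-dimensional marginals are
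$$(1-k/n)\,\gamma_1^k+(k/n)\,P\gamma_1^{k-1}.\tag{3}$$

**Lemma 8 (Two time points)** *For large $n$, a $(2,v)$-spike measure exists with $v=\frac16(n/6)^{1/(\nu+2)}$.*

**Proof** Let $b=6v\ge2$ and $\kappa=1/b$. Since $\gamma_b\ge\kappa\gamma_1$, we can write $\gamma_b=\kappa\gamma_1+(1-\kappa)P$ for a probability measure $P$. Put
$$w=\frac{3}{2n\kappa(1-\kappa)}\le\frac{3b}n,\qquad Q=\tfrac32\Sigma(P)+w(1-\kappa)^2P^{\otimes n}.$$
Expanding $\gamma_b^2$ and using (3), the pair marginals of $Q$ are $w\gamma_b^2+w_0\gamma_1^2$, where
$$w_0=\tfrac32(1-2/n)-w\kappa^2\in[0,\tfrac32].$$
The weighted sum in (2) is at most $\frac32+3b^{\nu+2}/n=2$. Since $P\le2\gamma_b$, we have $P((-v,v))\le2v/b=\frac13$. Thus $Q(\max_i|x_i|\ge v)\ge\frac32\cdot\frac23=1$. ■

Let $\mathcal K$ be the convex cone of three-dimensional marginals of finite nonnegative exchangeable measures on $\mathbb R^n$.

**Lemma 9 (Perturbing a product)** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge6$ be even, let $\mu$ be a probability measure, and let the signed measures $g_i$ satisfy $|g_i|\le\mu$. Then*
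$$\mu^3+c_0n^{-1/2}g_1\mu^2\in\mathcal K\qquad\text{and}\qquad\mu^3+c_0n^{-1}g_1g_2g_3\in\mathcal K .$$

**Proof** The set $\mathcal D=\{T:\mu^3+T\in\mathcal K\}$ is convex and contains $\pm\mu^3$. First let $|g|\le\mu$ and $g(\mathbb R)=0$, and put $\delta=1/(n-1)$.

Give a uniformly chosen half of the coordinates the law $\mu+g$ and the other half the law $\mu-g$, independently. The resulting marginal is $\mu^3-3\delta\mu g^2$. Average this law with the mixture of $(\mu+xg)^{\otimes n}$, where $x\in[-1,1]$ is random with first three moments $\kappa_1,\kappa_2,\kappa_3$. This shows that
$$\tfrac12\big[3\kappa_1\mu^2g+3(\kappa_2-\delta)\mu g^2+\kappa_3g^3\big]\in\mathcal D .$$

For a small absolute $c$, every triple with $|\kappa_1|\le c\sqrt\delta$, $|\kappa_2-\delta|\le c\delta$ and $|\kappa_3|\le c\delta$ can occur. To see this, note that masses $2/5$ at $\pm\frac12,\pm1$ have moments $(0,1,0)$, and the four vectors $(x,x^2,x^3)$ span $\mathbb R^3$. So every vector near $(0,1,0)$ is the moment vector of a nonnegative measure on these points with mass at most $2$. Put mass $\frac12$ at $2\kappa_1$. The remaining moments
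$$(0,\ \kappa_2-2\kappa_1^2,\ \kappa_3-4\kappa_1^3)$$
are $\delta$ times such a vector, and need mass at most $2\delta\le\frac12$. Put the leftover mass at $0$.

Hence $\mathcal D$ contains $\pm cn^{-1/2}\mu^2g$, $\pm cn^{-1}\mu g^2$ and $\pm cn^{-1}g^3$. A general $g$ with $|g|\le\mu$ equals $g(\mathbb R)\mu+2g_0$, where $|g_0|\le\mu$ and $g_0(\mathbb R)=0$. By convexity, the same inclusions hold for it with a smaller $c$. The proof ends with the polarization identity
$$g_1g_2g_3=\frac1{48}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,(\sigma_1g_1+\sigma_2g_2+\sigma_3g_3)^3.\qquad■$$

The measures just constructed are fixed finite combinations of products of linear combinations of $\mu$ and the $g_i$. They can therefore be integrated over measurable families of $g_i$.

**Lemma 10 (Three time points)** *For large even $n$, a $(3,b)$-spike measure exists with $b\ge c\log n/\sqrt{\log\log n}$.*

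**Proof** Set
$$J=\Big\lfloor\frac{\log n}{10}\Big\rfloor,\qquad b=\frac{J}{\sqrt{4e(\nu+4)\log J}},\qquad\Lambda=\frac{b^2}J,\qquad w=\frac1{2b^{\nu+1}} .$$
For large $n$, we have $2\le b\le J$ and $\Lambda\ge2$. We write $\gamma_1^2$ as a signed combination of wide Gaussians plus a small remainder, and then use Lemma 9 to cancel the last term in (3).

*Step 1: Extrapolation.* Let $\lambda_0=b^2/(b^2-1)\in[1,2]$ and $\lambda_j=\Lambda(1+j/J)$ for $j=1,\dots,J$. Interpolate $\lambda\mapsto e^{-\lambda y}$ by a polynomial at $\lambda_1,\dots,\lambda_J$, and evaluate it at $\lambda_0$. The result is $\sum_ja_je^{-\lambda_jy}$, where the Lagrange weights satisfy
$$\sum_j|a_j|\le\sum_j\frac{(2J)^{J-1}}{(j-1)!\,(J-j)!}=\frac{(4J)^{J-1}}{(J-1)!}\le(4e)^J.$$

Let $\Delta(y)=e^{-\lambda_0y}-\sum_ja_je^{-\lambda_jy}$ for $y\ge0$. The derivatives of $\lambda\mapsto e^{-\lambda y}$ alternate in sign, and $\lambda_0$ lies to the left of all nodes. So every term of Newton's interpolation formula is nonnegative, which gives $\Delta(y)\le e^{-\lambda_0y}$. The remainder formula gives
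$$\Delta(y)=\frac{y^Je^{-\bar\lambda y}}{J!}\prod_j(\lambda_j-\lambda_0)$$
for some $\bar\lambda\ge\lambda_0$. Therefore
$$0\le\Delta(y)\le e^{-y}\min\{1,(2e\Lambda y/J)^J\}.$$
Splitting the integral at $J/(4e\Lambda)=(\nu+4)\log J$ yields
$$\eta:=\int_0^\infty\Delta(y)\,dy\le2^{-J}+J^{-\nu-4}.\tag{4}$$

*Step 2: Decomposition of $\gamma_1^2$.* Define $s_j$ by $s_j^{-2}=\lambda_j^{-1}+b^{-2}$. Then $s_0=1$. For $j\ge1$, we have $1\le s_j\le b$ and $b^2/s_j^2\le J+1$. The Gaussian Fourier transform gives, for $x\in\mathbb R^2$,
$$\frac{d\gamma_{s_j}^2}{d\gamma_b^2}(x)=\frac{b^2+\lambda_j}{2\pi}\int_{\mathbb R^2}e^{-\lambda_j|\xi|^2/2}\cos\langle\xi,x\rangle\,d\xi .$$
Put $a_j'=a_j(b^2+\lambda_0)/(b^2+\lambda_j)$, so that $|a_j'|\le|a_j|$. Then
$$\gamma_1^2=\sum_{j=1}^Ja_j'\gamma_{s_j}^2+D,\qquad\frac{dD}{d\gamma_b^2}(x)=\frac{b^2+\lambda_0}{2\pi}\int_{\mathbb R^2}\Delta(|\xi|^2/2)\cos\langle\xi,x\rangle\,d\xi .$$
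Apply the addition formula for the cosine and use polar coordinates. This shows that $D$ is a mixture of products $g_1g_2$ with $|g_i|\le\gamma_b$, of total weight $2(b^2+\lambda_0)\eta\le4b^2\eta$.

*Step 3: Cancellation.* Let $P$ be uniform on $[b,2b]$. Comparing densities gives $P\le3e^{2b^2/s^2}\gamma_s$ for $s\le b$. Hence $P\le3e^{2J+2}\gamma_{s_j}$ for $j\ge1$, and $P\le3e^2\gamma_b$. Consider
$$T=\sum_{j=1}^J\Big[\frac wJ\gamma_{s_j}^3-\frac{3a_j'}nP\gamma_{s_j}^2\Big]+\Big[w\gamma_b^3-\frac3nPD\Big].$$
By Lemma 9, every bracket lies in $\mathcal K$ provided that
$$9(4e)^Je^{2J+2}\le c_0\frac wJ\sqrt n\qquad\text{and}\qquad36e^2b^2\eta\le c_0w .$$
The first condition holds for large $n$ because $(4e^3)^J\le n^{0.44}$ and $J/w\le2J^{\nu+2}$. The second holds because (4) and $b\le J$ give $b^{\nu+3}\eta\to0$.

So $T$ is the marginal of a nonnegative exchangeable measure $Q_T$. By (3), the three-dimensional marginals of $Q=\Sigma(P)+Q_T$ are
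$$(1-3/n)\gamma_1^3+\frac wJ\sum_{j=1}^J\gamma_{s_j}^3+w\gamma_b^3 .$$
The weighted sum in (2) is at most $1+2wb^{\nu+1}=2$. The part $\Sigma(P)$ gives $Q(\max_i|x_i|\ge b)\ge1$. ■

**Lemma 11 (Detecting the scale)** *For each integer $d\ge1$, there is a function $h(x)=\sum_{j=d}^{2d}c_j\cos(\sqrt j\,x)$ with $\sum_j|c_j|\le9^d$ such that, for standard normal $\zeta$ and all $s>0$,*
$$0\le\mathbb Eh(s\zeta)\le1,\qquad\mathbb E\big(1-h(s\zeta)\big)^2\le(3es)^{4d}.$$

**Proof** Define the $c_j$ by
$$p(y)=\sum_{i=d}^{2d}\binom{2d}iy^i(1-y)^{2d-i}=\sum_{j=d}^{2d}c_jy^j .$$
Then $\sum|c_j|\le\sum_i\binom{2d}i2^{2d-i}\le9^d$, and $\mathbb Eh(s\zeta)=p(e^{-s^2/2})\in[0,1]$.

The polynomial $1-p$ is divisible by $(1-y)^{d+1}$. So $\sum c_j=1$ and $\sum c_jj^i=0$ for $1\le i\le d$. Taylor's formula for the cosine then gives
$$|1-h(x)|\le9^d(2d)^dx^{2d}/(2d)! .$$
Square this bound, and use $\mathbb E\zeta^{4d}\le(2d)^{2d}$ and $(2d)!\ge(2d/e)^{2d}$. ■

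### A.3 Theorems

**Proof of Theorem 2** We have $2F_{\mathbf t}(-u_m^\star;\nu)\le0.1$. Upper quantiles of the t law exceed normal ones, so $u_m^\star\ge1.64$. Since $\Psi$ decreases in $\nu$,
$$\Psi(u_m^\star)\le(1+1.64^2/4)^{-2}<0.36 .$$
Also $\ell_m\Psi(u_m^\star)/\pi\le0.1$. Thus $(\ell_m/\pi+2)\Psi(u_m^\star)<0.82$, and Lemma 6 gives the first two claims.

The lemma still applies if one $u_m^\star$ is lowered slightly. As $\mathrm{KR}$ is strictly decreasing in $u$, the resulting process violates the guarantee at that value and at every lower one. ■

**Proof of Theorem 3(a)**

*Order 0.* For $v\ge1$, Lemma 5 and the Cauchy-Schwarz inequality give
$$\mathbb P(\|X\|>2v)\le Cv^{-\nu}+\frac Cv\int_0^1\tau(t)\,\mathbb P(|X(t)|>v)^{1/2}dt\le CLv^{-1-\nu/2}.$$
Choose $v$ so that the right side equals $\alpha$.

*Order 1.* Use Lemma 6 with one interval, and $\mathrm{KR}(u,L)\le CLu^{-\nu}$.

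*Order 2.* Let $0<a\le v/2$, and let $A$ be the event that $|(X(t_*),X'(t_*)/\tau(t_*))|\le a$. By Lemma 5,
$$\mathbb P(\|X\|>2v)\le\mathbb P(A^c)+\mathbb E[N_v(X)\mathbf 1_A].$$
The right side depends only on two-point laws, so we evaluate it for $X=\varepsilon$. Then $\mathbb P(A^c)=\Psi(a)\le Ca^{-\nu}$, and the first term of $N_v$ vanishes on $A$.

Fix $t$ with $\tau(t)>0$. By Gaussian regression, we may write $W(t)=M_1W(t_*)+M_2V$. Here $M_1$ and $M_2$ have operator norm at most one, and $(W(t_*),V)$ is $S$ times a standard normal vector in $\mathbb R^4$. On $A\cap\{|\varepsilon(t)|>v\}$, we have $|V|>v/2\ge a$ and $|\varepsilon'(t)|\le2\tau(t)|V|$. Hence
$$\mathbb E\big[|\varepsilon'(t)|\mathbf 1\{|\varepsilon(t)|>v\}\mathbf 1_A\big]\le C\tau(t)\,a^2\int_{y\in\mathbb R^2,\,|y|>v/2}|y|^{-\nu-3}dy\le C\tau(t)\,a^2v^{-\nu-1}.$$
It follows that
$$\mathbb P(\|X\|>2v)\le Ca^{-\nu}+CLa^2v^{-\nu-2}.$$
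Take $v=aL^{1/(\nu+2)}$ and $a=(2C/\alpha)^{1/\nu}$.

*Orders 3 and 5.* Let $q=k-1\in\{2,4\}$ and $\delta=K/L\le1$. Take $h$ from Lemma 11 with $d\ge\nu$, and put $B=18^d$. This bounds $\sum|c_j|$, $|h|$ and $|h'|$. For $a>0$ and $r\ge1$, let
$$H=\int h\big(X(t)/a\big)\,\omega(dt).$$
Distinguishing $H\le\frac12$ from $H>\frac12$ and using Lemma 5, we obtain
$$\mathbf 1\{\|X\|>2ar\}\le4(1-H)^2+2^qN_{ar}(X)H^q.\tag{5}$$
By Fubini's theorem, the mean of the right side depends only on laws at $q+1$ time points. We therefore evaluate it for $X=\varepsilon$. Write $s=S/a$, which has density at most $Ca^{-\nu}s^{-\nu-1}$.

We use Gaussian concentration in the following form (Ledoux, 2001). If a Gaussian element of a separable Hilbert space has a covariance operator of norm at most $\delta$, and $F$ is a $\lambda$-Lipschitz function of it, then
$$\mathbb P(|F-\mathbb EF|>x)\le2e^{-x^2/(2\lambda^2\delta)}.$$
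Given $S$, the variable $H$ is an $sB$-Lipschitz function of $Z\in L^2(\omega)$.

Consider the first term in (5). For $s\le1/(3e)$, Jensen's inequality and Lemma 11 bound $\mathbb E[(1-H)^2\mid S]$ by $(3es)^{\nu+1}$. For larger $s$, concentration and $\mathbb E[H\mid S]\in[0,1]$ bound it by $1+CB^2\delta s^2$. Integrating over $s$ gives
$$\mathbb E(1-H)^2\le Ca^{-\nu}(1+B^2\delta).\tag{6}$$

For the second term, fix $t$ with $\tau(t)>0$ and put $G=(Z(t),Z'(t)/\tau(t))$. Write $Z=f_1G_1+f_2G_2+Z^\circ$, with deterministic $f_i$ and with $Z^\circ$ independent of $G$. The covariance operators of the three summands add up to that of $Z$. So $Z^\circ$ has covariance norm at most $\delta$, and $\int f_i^2d\omega\le\delta$.

By Markov's inequality, $\operatorname{Var}Z^\circ=1-f_1^2-f_2^2\ge\frac12$ outside a set of $\omega$-measure at most $4\delta$. Outside that set, each cosine in $h(sZ)$ has conditional mean at most $e^{-ds^2/4}$ in absolute value. Hence
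$$\big|\mathbb E[H\mid S,G]\big|\le B\big(e^{-ds^2/4}+4\delta\big).$$
Concentration for $Z^\circ$ now gives
$$\mathbb E[H^q\mid S,G]\le CB^q\big\{e^{-ds^2/2}+\delta^{q/2}(1+s^q)\big\}.$$

This bound depends on neither $G$ nor $t$. The integrand of $N_{ar}(\varepsilon)$ at time $t$ is a function of $(S,G)$, and so is its first term when $t=t_*$. Lemma 5 therefore yields
$$\mathbb E[N_{ar}H^q]\le Ca^{-\nu}LB^q\int_0^\infty e^{-r^2/(2s^2)}\big\{e^{-ds^2/2}+\delta^{q/2}(1+s^q)\big\}s^{-\nu-1}ds .$$
We have $r^2/(4s^2)+ds^2/2\ge r\sqrt d/2$ and $q<\nu$. So the integral is at most $C(e^{-r\sqrt d/2}+\delta^{q/2}r^{q-\nu})$. Choose $r=4\log L/\sqrt d$. Together with (5) and (6), this gives
$$\mathbb P(\|X\|>2ar)\le Ca^{-\nu}\big\{1+B^2\delta+B^q/L+L\delta^{q/2}B^qr^{q-\nu}\big\}.\tag{7}$$

It remains to choose $d$.

- For $q=2$, take $d=\lfloor(\log\log L)/6\rfloor$. Then $B^2\le\log L$ and $B^2r^{2-\nu}\le(\log L)/r^2\le1$.
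- For $q=4$, take $d=\lfloor(\log L)/12\rfloor$. Then $B^4\le L$ and $L\delta^2B^4\le K^2$.

In both cases $d\ge\nu$ and $r\ge1$ for $L\ge L_0$, and the braces in (7) are bounded. The value of $r$ has order $\log L/\sqrt{\log\log L}$ and $\sqrt{\log L}$, respectively. Take $a=C\alpha^{-1/\nu}$. Orders above five follow from order five. ■

**Proof of Theorem 3(b)** We use $Z_L$ from (1), for which $\ell=\int\tau\ge L/2$.

*Order 0.* The argument allows any $\alpha\in(0,1]$. Put $v=c(\ell/\alpha)^{2/(\nu+2)}$ and $\psi=\Psi(v)$. For fixed $c$ and large $\ell$, we have $v\ge1$ and $\psi\le\alpha/2$, because $2\nu/(\nu+2)>1$. Let $\rho_+$ and $\rho_-$ have the law of $\rho$ given $\rho>v$ and given $\rho\le v$.

Define a random function $f$ of period one as follows. With probability $\alpha$, a period consists of a full sine wave of amplitude $\rho_+$ and duration $\psi/\alpha$, followed by one of amplitude $\rho_-$ and duration $1-\psi/\alpha$. Otherwise, it consists of one full sine wave of amplitude $\rho_-$.

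Let $U$ be independent and uniform on $[0,1]$. The amplitude at $U$ has the law of $\rho$, and the phase is uniform and independent of it. So $f(U)$ has the $t_\nu$ law. Since $\mathbb E\rho_+^2\le Cv^2$ and $1/\psi\le Cv^\nu$,
$$\mathbb Ef'(U)^2\le C\big(1+\alpha^2\,\mathbb E\rho_+^2/\psi\big)\le C(1+\alpha^2v^{\nu+2})\le\ell^2$$
for small $c$ and large $\ell$. Choose $\kappa\ge1$ with $\kappa^2\,\mathbb Ef'(U)^2=\ell^2\,\mathbb ES^2$. Then
$$X(t)=f\Big(U+\frac\kappa\ell\int_0^t\tau\Big)$$
agrees with $\varepsilon$ to order $0$. It runs through a full period, so $\mathbb P(\|X\|>v)=\alpha$.

*Order 1.* Choose $u$ with $\ell\Psi(u)/\pi=\alpha$. For large $\ell$, we have $u\ge c(\ell/\alpha)^{1/\nu}$ and $(\ell/\pi+2)\Psi(u)\le1$. Lemma 6 gives an $X$ with $\mathbb P(\|X\|>u)=\mathrm{KR}(u,\ell)\ge\alpha$.

*Orders $k\ge2$.* Choose $x$ with $\mathbb P(S>x)=2\alpha$, so that $x\ge c\alpha^{-1/\nu}$. For $k=2$ and $k=3$, apply Lemma 7 to the measures of Lemmas 8 and 10. For $k\ge5$, take $X=SZ_L$. Then $\|X\|\ge S\max_{j\ge1}|\zeta_j|$, and for large $n$ this maximum exceeds $\sqrt{\log n}$ with probability at least $\frac12$. ■

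**Proof of Corollary 4** Apply Theorem 3(b) at level $4\alpha$, and put $v=cR_k(L,4\alpha)$. Multiply the resulting $X$ by an independent fair sign. It still agrees with $\varepsilon$ to order $k$. Hence the band must be valid for $X$, and the data have the same law under $X$ as under $\varepsilon$.

A band of maximum width at most $2v$ cannot contain both $f$ and $-f$ when $\|f\|>v$. The new curve is symmetric and independent of the data, so
$$\alpha\ge\tfrac12\,\mathbb P(\|X\|>v)\,\mathbb P(\text{maximum width}\le2v)\ge2\alpha\,\mathbb P(\text{maximum width}\le2v).$$
The claim follows because $2v=2\cdot4^{-1/\nu}cR_k(L,\alpha)\ge cR_k(L,\alpha)$. ■
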